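\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf A Sharp Identification Threshold for Tensor Factor Models with Strongly Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor models separate common from idiosyncratic variation by assuming that the latter is weakly dependent. We determine how short a third panel dimension can be and still replace this assumption. A fixed number $J$ of variables is observed for $N$ units over $T$ periods, and there are at most $R$ factors. The errors are Gaussian with a separable covariance whose cross-sectional and serial components are unknown and unrestricted, so they cannot be estimated consistently. The model has a phase transition at
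\[
J=R+\max(N/T,\,T/N).
\]
Above it, a polynomial-time estimator recovers the common component with squared generalized least-squares error of order $N+T$, as if the covariances were known. The number of factors can then be tested at the optimal order of factor strength. Below it, the minimax error is of order $NT$, and no test is consistent, however strong the factors are. In a square panel, three variables identify one factor.
\end{abstract}

\noindent\textbf{Keywords:} Multidimensional panel data, tensor factor models, identification, strong dependence, spurious factors, separable covariance, number of factors.

\newpage
\section{Introduction}

A factor model needs a rule that says which co-movements are common and which are idiosyncratic. Since Chamberlain and Rothschild (1983), the rule has been one of size: the idiosyncratic covariance has bounded eigenvalues, and factors produce large ones. This rule underlies the inferential theory of Bai (2003) and the test of Onatski (2009). When it fails, principal components find factors that are not there, as Onatski and Wang (2021) show for integrated errors.

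\smallskip

Babii, Ghysels, and Pan (2022) develop principal component analysis for panels with three or more dimensions. They obtain rates and limiting distributions for tensor PCA (TPCA) and a test for the number of factors. Their errors are i.i.d., and they leave dependence open. The issue is relevant to their application. Firm characteristics are highly persistent, and their test finds no break among the first twenty eigenvalues. The eigenvalues cannot tell whether this reflects many factors or strongly dependent errors.

\smallskip

We ask whether the third dimension can settle this question, and how long it must be to do so. We observe $J$ variables for $N$ units over $T$ periods, where $J$ is fixed and $N$ and $T$ grow proportionally. The errors of all variables share one $N\times N$ cross-sectional covariance and one $T\times T$ serial covariance. Nothing is assumed about these two matrices except that they are nonsingular. With at most $R$ factors, we find that the common component can be recovered exactly when
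\begin{equation}\label{eq:intro}
J>R+\max(N/T,\,T/N),
\end{equation}
apart from the case of equality in the limit, which we do not treat.

\smallskip

Under (\ref{eq:intro}), we (a) estimate the common component at the rate attainable with known covariances, with no condition on factor strength; (b) compute the estimator in polynomial time; and (c) test the number of factors, with power against factors that exceed the known-covariance detection boundary by a constant multiple. When the inequality is reversed, we show that (d) no estimator improves on the raw data by more than a constant factor, and no test is consistent at any factor strength. Condition (\ref{eq:intro}) plays the role that the bound of Ledermann (1937) plays in classical factor analysis, but it is not a count of parameters. Such a count would give $J>N/T+T/N$.

\smallskip

Earlier work on tensor factor models restricts the dependence in at least one dimension. Zhang and Xia (2018) assume white noise, and Zhang, Cai, and Wu (2022) allow independent heteroskedastic errors. Barigozzi et al.\ (2023) and Chen and Lam (2024) allow weak dependence. Methods based on autocovariances, such as Chen, Yang, and Zhang (2022), need serially uncorrelated errors. Differencing, as in Bai and Ng (2004), handles persistence of a known form. Separable errors are used by Onatski (2012) in two-way factor models and by Hoff (2011) for arrays.

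\smallskip

The closest technical results concern the same error model \emph{without factors}. Drton, Kuriki, and Hoff (2021) and Derksen and Makam (2021) study when the maximum likelihood estimator of the two covariances exists. Franks et al.\ (2021) bound its error in operator norm when $J$ exceeds $\max(N/T,T/N)$ by logarithmic factors, and He and Cheng (2026) need only a large constant factor. These bounds apply when the relative estimation error is small. Near (\ref{eq:intro}) it is of order one, so neither these bounds nor the usual argument for feasible generalized least squares (GLS) is available.

\smallskip

Our proof shows instead that the fitted covariances are correct up to constant factors in \emph{every} direction. It has two parts. The first treats pure noise. If the fit failed in one direction, then by redrawing one unit many times we could build a larger panel in which it fails in too many directions at once. The second part shows that the bound survives when an arbitrary low-rank component is fitted. This is where (\ref{eq:intro}) enters.

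\smallskip

Section~\ref{sec:model} sets out the model. Section~\ref{sec:est} gives the impossibility result, the estimator, and its rate. Section~\ref{sec:test} treats the number of factors, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation:} A tensor $Z\in\R^{N\times T\times J}$ is identified with its $N\times T$ slices $Z_1,\dots,Z_J$. For matrices $A,B$, the tensor $AZB$ has slices $AZ_jB$, and $Z^\top$ has slices $Z_j^\top$. The mode-$m$ matricization is $Z_{(m)}$. The Frobenius norm is $\|Z\|_\Fr$, and $\|Z\|_\op=\max_j\|Z_j\|_\op$. The orthogonal projection on a subspace $\cU$ is $\Pi_\cU$, and $\preceq$ is the positive semidefinite order. We put $\rho=N/T$. Positive constants $c,C$ depend only on the quantities $J,R,\gamma,\Sigma_3$ introduced below. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. All statements are for sufficiently large $N$.

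\section{Tensor Factor Models with Dependent Errors}\label{sec:model}

We observe one tensor
\begin{equation}\label{eq:model}
Y=X+U,\qquad X_j=\Lambda G_jF^\top,\quad 1\le j\le J,
\end{equation}
with loadings $\Lambda\in\R^{N\times R}$, factors $F\in\R^{T\times R}$, and core slices $G_j\in\R^{R\times R}$. Let $\cX_R$ be the set of such tensors $X$, and let $R_m=\mathrm{rank}(X_{(m)})$. This is the Tucker model with $R_1,R_2\le R$. Only the upper bound $R\ge1$ is known.

\begin{assumption}\label{as:dim}
$J$ and $R$ are fixed, and $N,T\to\infty$ with $N/T\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:err}
$\mathrm{vec}(U)\sim N(0,\Sigma)$ with $\Sigma=\Sigma_3\otimes\Sigma_2\otimes\Sigma_1$. The three matrices are positive definite and unknown. The $J\times J$ matrix $\Sigma_3$ is fixed, while $\Sigma_1\in\R^{N\times N}$ and $\Sigma_2\in\R^{T\times T}$ are arbitrary.
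\end{assumption}

The matrix $\Sigma_2$ may describe unit roots, explosive roots, long memory, or breaks in volatility. The matrix $\Sigma_1$ may describe any spatial or network dependence. Both may be random, since we can condition on them. The errors may be far larger than the common component.

\smallskip

We measure errors in the GLS norm $\|A\|_\Sigma^2=\mathrm{vec}(A)^\top\Sigma^{-1}\mathrm{vec}(A)$. It is unaffected by rescaling units, forming portfolios, or filtering over time, as long as these operations are invertible. Factor strength is measured in the same way. Let $\sigma_{m,1}\ge\sigma_{m,2}\ge\cdots$ be the singular values of the mode-$m$ matricization of the whitened tensor $\Sigma^{-1/2}\mathrm{vec}(X)$. For $X\ne0$, put $\delta=\min_m\sigma_{m,R_m}$.

\begin{remark}\label{rem:bench}
There are two benchmarks. The raw data $\hat X=Y$ have squared error of order $NT$. No estimator has minimax squared error of smaller order than $N+T$, even if $\Sigma$ is known, because $\cX_R$ contains linear subspaces of dimensions $N$ and $T$.
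\end{remark}

\section{Identification and Estimation}\label{sec:est}

\subsection{The Identification Threshold}

Put $\gamma^*=\max(\gamma,1/\gamma)$. Suppose that $N>(J-R)T$. Then some portfolio of units makes $J-R$ of the variables vanish in every period, even in pure noise. The other $R$ variables of this portfolio can be relabeled as factors observed with almost no error. The first result shows that no method can reliably rule out this relabeling.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{as:dim} and \ref{as:err} hold and that $J<R+\gamma^*$. The following holds even if $\Sigma_3$ is known.
\begin{enumerate}
\item[(i)] Let $\theta_N$ be any sequence. A test with size $\alpha$ at $X=0$, $\Sigma_1=I$, $\Sigma_2=I$ has power at most $C\sqrt\alpha$ at some $(X,\Sigma_1,\Sigma_2)$ with $X\in\cX_R$ and $\delta\ge\theta_N$.
\item[(ii)] Every estimator satisfies
\[
\sup_{X\in\cX_R,\,\Sigma_1,\,\Sigma_2}\Pr\left(\|\hat X-X\|_\Sigma^2\ge cNT\right)\ge c.
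\]
\end{enumerate}
\end{theorem}

The rest of the paper shows that this is the only obstruction.

\begin{assumption}\label{as:thr}
$J>R+\gamma^*$.
\end{assumption}

\subsection{Whitened Tensor PCA}

For a tensor $E$ and positive definite matrices $P\in\R^{N\times N}$ and $S\in\R^{T\times T}$, let
\begin{equation}\label{eq:Q}
Q_E(P,S)=\|P^{1/2}ES^{-1/2}\|_\Fr^2-\log\det P+\rho\log\det S.
\end{equation}
Up to normalization, $Q_{Y-X'}(P,S)$ is the negative Gaussian quasi-log-likelihood with mean $X'$ and covariance proportional to $I_J\otimes S\otimes P^{-1}$. We lower it by local search.

\begin{algorithm}\label{alg}
Start from $X'=0$, $S=I$, and $P=N\|Y\|_\Fr^{-2}I$. Write $E=Y-X'$. As long as one of the following moves lowers $Q_{Y-X'}(P,S)$ by at least $1/N$, make such a move.
\begin{enumerate}
\item[(M1)] Replace $P$ by $(\sum_jE_jS^{-1}E_j^\top)^{-1}$, or replace $S$ by $\rho^{-1}\sum_jE_j^\top PE_j$.
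\item[(M2)] Choose a unit vector $x$ and $\beta\in\{1,2,4,\dots\}$ with $\beta\le N$. Replace $X'$ by any element of $\cX_R$. At the same time, replace $P$ by $P^{1/2}(I+\beta xx^\top)P^{1/2}$, or $S^{-1}$ by $S^{-1/2}(I+\beta xx^\top)S^{-1/2}$.
\end{enumerate}
Return $\hat\Sigma_1=P^{-1}$ and $\hat\Sigma_2=S$.
\end{algorithm}

Move (M1) is the flip-flop step of Dutilleul (1999), also known as operator scaling; see Gurvits (2004). Used alone, it absorbs the factors into the covariances. Move (M2) takes them out again, by shrinking a fitted variance and refitting the mean in one step.

\smallskip

One configuration needs an adjustment. If $J=R+2$ and $0.9\le N/T\le1.1$, we compute $\hat\Sigma_1$ by running the algorithm on the first $\lfloor3T/4\rfloor$ periods, and $\hat\Sigma_2$ by running it on the first $\lfloor3N/4\rfloor$ units.

\smallskip

Finally, we apply TPCA to $\tilde Y=\hat\Sigma_1^{-1/2}Y\hat\Sigma_2^{-1/2}$. Let $\Pi_m$ project on the $R$ leading left singular vectors of $\tilde Y_{(m)}$, and set
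\[
\hat X=\hat\Sigma_1^{1/2}\,\Pi_1\tilde Y\Pi_2\,\hat\Sigma_2^{1/2}.
\]
Let $\hat\Lambda$ be $\hat\Sigma_1^{1/2}$ times the $R_1$ leading left singular vectors of $\tilde Y_{(1)}$, and define $\hat F$ in the same way from mode 2.

\subsection{Rates of Consistency}

The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:dim}, \ref{as:err}, and \ref{as:thr} hold. For every $X\in\cX_R$ and all $\Sigma_1,\Sigma_2$, the following holds with probability at least $1-Ce^{-cN}$, whichever moves the algorithm selects.
\begin{enumerate}
\item[(i)] There are scalars $a_1,a_2>0$ such that $a_m\Sigma_m\preceq\hat\Sigma_m\preceq Ca_m\Sigma_m$ for $m=1,2$.
\item[(ii)] $\|\hat X-X\|_\Sigma^2\lesssim N+T$.
\item[(iii)] If $X\neq0$, the sine of the largest angle between the column spaces of $\Sigma_1^{-1/2}\hat\Lambda$ and $\Sigma_1^{-1/2}X_{(1)}$ is at most $C\sqrt N/\delta$. The same holds for $\hat F$ in mode 2.
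\item[(iv)] The algorithm stops after at most $CN^2\log\{\mathrm{cond}(\Sigma_1)\,\mathrm{cond}(\Sigma_2)(2+\|X\|_\Sigma)\}$ moves, where $\mathrm{cond}$ is the condition number. Each move takes $N^{O(1)}$ arithmetic operations and extractions of roots of univariate polynomials.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:bench}, Theorems~\ref{thm:lower} and \ref{thm:main} give the minimax rate on both sides of the threshold. It jumps from $NT$ to $N+T$.

\begin{remark}
Any point at which $Q$ is less than $1/N$ above its infimum is a stopping point, and the proof applies to all stopping points. Parts (i)--(iii) therefore also cover the quasi-maximum likelihood estimator. The exponent in (iv) depends on $J$ and $R$. Part (iv) shows that there is no gap between the statistical and computational thresholds, but it does not provide a fast implementation.
\end{remark}

\begin{remark}
Let $J=3$ and $R=1$. The factor can be recovered if $1/2<\gamma<2$. For $2<\gamma<(3+\sqrt5)/2$, Theorem~\ref{thm:noise} in the Appendix shows that both covariances can be estimated up to constant factors when $X$ is known to be zero. Yet no consistent test for a factor exists. Thus the factors have a different threshold from the covariances.
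\end{remark}

\section{Testing the Number of Factors}\label{sec:test}

For a mode $m\in\{1,2,3\}$, consider
\[
\mathrm{H}_0:\ R_m\le k\qquad\text{vs.}\qquad \mathrm{H}_1:\ R_m>k.
\]
Large eigenvalues of $Y_{(m)}Y_{(m)}^\top$ are no evidence against $\mathrm{H}_0$, since $\Sigma_m$ can produce them. Instead, let $\hat\sigma_{m,r}$ be the singular values of $(\Pi_1\tilde Y\Pi_2)_{(m)}$, and put
\[
\mathcal{S}_{m,k}=\frac{\sqrt T\,\hat\sigma_{m,k+1}}{\|\tilde Y-\Pi_1\tilde Y\Pi_2\|_\Fr}.
\]

\begin{theorem}\label{thm:test}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-Ce^{-cN}$, for all $m$ and $k$,
\[
c\,\frac{\sigma_{m,k+1}}{\sqrt N}-C\ \le\ \mathcal{S}_{m,k}\ \le\ C\,\frac{\sigma_{m,k+1}}{\sqrt N}+C.
\]
\end{theorem}

Reject when $\mathcal{S}_{m,k}>\tau$, where $\tau$ is a large constant or diverges slowly. The size is at most $Ce^{-cN}$, uniformly over $\Sigma_1$, $\Sigma_2$, and the strengths of the $k$ factors under $\mathrm{H}_0$. The power is at least $1-Ce^{-cN}$ once $\sigma_{m,k+1}\ge C\tau\sqrt N$. Hence the smallest accepted $k$ equals $R_m$ with high probability if $\delta\ge C\tau\sqrt N$.

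\begin{remark}
The test of Babii, Ghysels, and Pan (2022) is derived for white noise and $\delta^2\asymp NTJ$. Here a large multiple of $N$ suffices. This is the order of the detection boundary under white noise; see Onatski, Moreira, and Hallin (2013). Unlike their test, ours does not come with a limiting null distribution.
\end{remark}

\section{Conclusion}\label{sec:concl}

In a three-way panel with separable Gaussian errors, weak dependence is not needed to identify factors. A fixed number of variables is enough, namely any $J>R+\max(N/T,T/N)$, and below this threshold the factors cannot be recovered. The boundary case, non-Gaussian errors, and limiting distributions for fixed $J$ remain open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Babii, A., E. Ghysels, and J. Pan (2022). Tensor PCA for factor models. arXiv:2212.12981.
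\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71.
\item Bai, J., and S. Ng (2004). A PANIC attack on unit roots and cointegration. \emph{Econometrica} 72.
\item Barigozzi, M., Y. He, L. Li, and L. Trapani (2023). Statistical inference for large-dimensional tensor factor model by iterative projections. arXiv:2206.09800.
\item Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.
\item Chamberlain, G., and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51.
\item Chen, R., D. Yang, and C.-H. Zhang (2022). Factor models for high-dimensional tensor time series. \emph{Journal of the American Statistical Association} 117.
\item Chen, W., and C. Lam (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. \emph{Annals of Statistics} 52.
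\item Derksen, H., and V. Makam (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM Journal on Applied Algebra and Geometry} 5.
\item Drton, M., S. Kuriki, and P. Hoff (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{Annals of Statistics} 49.
\item Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. \emph{Journal of Statistical Computation and Simulation} 64.
\item Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
\item Grigoriev, D., and D. Pasechnik (2005). Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. \emph{Comput. Complexity} 14.
\item Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences} 69.
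\item He, H., and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
\item Hoff, P. (2011). Separable covariance arrays via the Tucker product, with applications to multivariate relational data. \emph{Bayesian Analysis} 6.
\item Kwok, T. C., L. C. Lau, and A. Ramachandran (2021). Spectral analysis of matrix scaling and operator scaling. \emph{SIAM Journal on Computing} 50.
\item Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika} 2.
\item Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. \emph{Econometrica} 77.
\item Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168.
\item Onatski, A., M. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41.
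\item Onatski, A., and C. Wang (2021). Spurious factor analysis. \emph{Econometrica} 89.
\item Reineke, M. (2024). Dimension expanders via quiver representations. \emph{Journal of Combinatorial Algebra} 8.
\item Schofield, A. (1992). General representations of quivers. \emph{Proceedings of the London Mathematical Society} 65.
\item Szarek, S. (1982). Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of Research Workshop on Banach Space Theory}. University of Iowa.
\item Topkis, D. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26.
\item Zhang, A., T. T. Cai, and Y. Wu (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. \emph{Annals of Statistics} 50.
\item Zhang, A., and D. Xia (2018). Tensor SVD: Statistical and computational limits. \emph{IEEE Transactions on Information Theory} 64.
\end{list}}

\clearpage
\appendix
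\begin{center}{\large\bf APPENDIX}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs}

We begin with some terminology.

\emph{Heights.} The heights of a pair $(P,S)$ are the log-eigenvalues $p_1,\dots,p_N$ of $P$ and $q_1,\dots,q_T$ of $S$. We collect them in $h\in\R^{N+T}$, with median $\bar h$. Multiplying $P$ and $S$ by the same scalar shifts $h$ and leaves $Q_Z(P,S)$ unchanged. Let $\cU_t$ and $\cV_t$ be the spans of the eigenvectors of $P$ and $S$ with heights above $t$, and let $u(t)$ and $v(t)$ be their dimensions. In the eigenbases we write $Z_{ab}^2=\sum_j(Z_j)_{ab}^2$. Then $\Omega=P^{1/2}ZS^{-1/2}$ satisfies $\Omega_{ab}^2=e^{p_a-q_b}Z_{ab}^2$. For a vector $x$, let $|x|_r$ be the sum of its $r$ largest absolute entries.

\emph{Balance.} The marginals of $\Omega$ are $\sum_j\Omega_j\Omega_j^\top$ and $\rho^{-1}\sum_j\Omega_j^\top\Omega_j$. We call $\Omega$ balanced if both are identity matrices. This is the case when $(P,S)$ minimizes $Q_Z$.

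\emph{Regularity.} For subspaces $\cU\subset\R^N$ and $\cV\subset\R^T$ of dimensions $u$ and $v$, put
\[
\cut_Z(\cU,\cV)=\|\Pi_\cU Z\Pi_{\cV^\perp}\|_\Fr^2,\qquad m=\min(u+v,\ N+T-u-v).
\]
We call $Z$ $r$-regular, with constants $0<\eta\le1/J$ and $\kappa\ge1$, if
\begin{equation}\label{eq:reg}
\rho v-u+\kappa\cut_Z(\cU,\cV)\ge\eta m\qquad\text{whenever }m\ge r.
\end{equation}
Regular means $1$-regular. Except in the proof of Theorem~\ref{thm:lower}, we have $1/J\le\rho\le J$, and hence $|\rho v-u|\le Jm$.

\emph{Transposition.} We have $\rho\,Q_{Z^\top/\sqrt\rho}(S^{-1},P^{-1})=Q_Z(P,S)$. This exchanges the two modes and changes the signs of the heights. It preserves regularity up to constants, by passing to orthogonal complements.

Finally, $Z$ is a \emph{Gaussian tensor} if its mode-3 fibers are i.i.d.\ $N(0,\Gamma/N)$, where the eigenvalues of $\Gamma$ lie between two positive constants. For such a tensor, $\|Z\|_\op\lesssim1$ with probability at least $1-Ce^{-cN}$.

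\subsection{Gaussian tensors are regular}

The next two lemmas are quantitative versions of the dimension count for generic tuples of matrices; see Schofield (1992) and Reineke (2024).

\begin{lemma}\label{lem:ball}
Let $Z$ be Gaussian with $N\asymp T$, and fix $\varepsilon,K>0$. Suppose that $w=\min(u,T-v)\ge1$, that $u(T-v)\ge\varepsilon Nw$, and that
\[
u(N-u)+v(T-v)\le(1-\varepsilon)Ju(T-v).
\]
With probability at least $1-e^{-KNw}$, all subspaces of dimensions $u,v$ satisfy $\cut_Z(\cU,\cV)\ge c_{\varepsilon,K}\,w$.
\end{lemma}

\begin{proof}
Let $n=Ju(T-v)$. The root sum of squares of the $2w$ largest singular values of $Z_j$ has mean at most $C\sqrt w$, and it is $1$-Lipschitz in $Z_j$. By Gaussian concentration, it is at most $C_K\sqrt w$ for all $j$, except with probability $e^{-2KNw}$.

The rank-$u$ projections in $\R^N$ have a $\xi$-net in operator norm of size $(C/\xi)^{u(N-u)}$; see Szarek (1982). So the pairs $(\cU,\cV)$ have a net of size $(C/\xi)^{(1-\varepsilon)n}$. Moving to the net changes $\Pi_\cU Z_j\Pi_{\cV^\perp}$ by two terms $\xi AZ_jB$, where $A,B$ are contractions and one of them has rank at most $2w$. Thus a cut of at most $\xi^2w$ yields a net point with cut at most $C_K'\xi^2w$.

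At a fixed point, $N\cut_Z\ge c\chi_n^2$, and $\Pr(\chi^2_n\le t^2n)\le(\sqrt e\,t)^n$. The union bound gives probability at most $(C_{\varepsilon,K}\xi^\varepsilon)^n$, which is below $e^{-2KNw}$ for small $\xi$.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $Z$ be Gaussian with $\rho+1/\rho\le J-\varepsilon$. There is $\eta=\eta(J,\varepsilon)$ such that, for every $K$, there is $\kappa$ with the following property. For each $r\ge1$, the tensor $Z$ is $r$-regular with probability at least $1-e^{-KNr}$.
\end{lemma}

\begin{proof}
Only pairs with $\rho v-u<\eta m$ need attention. Put $\alpha=u/N$ and $\beta=v/T$, so that $\beta-\alpha<\eta m/N$. For small $\eta$, this gives $\min(\alpha,1-\beta)\asymp m/N$ and $\max(\alpha,1-\beta)\ge1/3$. Hence $w\asymp m$ and $u(T-v)\asymp Nm$. Moreover,
\[
N^2\alpha(1-\alpha)+T^2\beta(1-\beta)\le(N^2+T^2)\{\alpha(1-\beta)+(\beta-\alpha)_+\}\le(1+C\eta)(\rho+\rho^{-1})\,u(T-v).
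\]
Lemma~\ref{lem:ball} therefore applies and gives $\cut_Z\ge c_Km$. Since $|\rho v-u|\le Jm$, inequality (\ref{eq:reg}) holds for large $\kappa$. Sum the failure probabilities over the $O(N^2)$ pairs $(u,v)$, after enlarging $K$.
\end{proof}

Assumption~\ref{as:thr} forces the integer $D=J-R$ to be at least $2$. Therefore,
\begin{equation}\label{eq:margin}
J-\gamma-1/\gamma>R-1/D\ge R-1/2.
\end{equation}

\begin{lemma}\label{lem:restr}
Suppose that Assumption~\ref{as:thr} holds and $(\gamma,D)\ne(1,2)$. Let $Z$ be Gaussian, and let $\cK_0\subset\R^T$ be a fixed subspace of dimension at most $R$. There are constants $\eta,\kappa$ such that the following holds with probability at least $1-Ce^{-N}$. For every subspace $\cK\supset\cK_0$ with $\dim\cK\le\dim\cK_0+R$, every $\cU$, and every $\cV\subset\cK^\perp$ with $u+v\le(N+T)/2$,
\begin{equation}\label{eq:restr}
\rho v-u+\kappa\cut_Z(\cU,\cV\oplus\cK)\ge\eta(u+v).
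\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:margin}) and Lemma~\ref{lem:reg}, we may assume that $Z$ is regular. Applying (\ref{eq:reg}) to $(\cU,\cV\oplus\cK)$ gives (\ref{eq:restr}) up to an additive constant. After halving $\eta$, this settles all but finitely many pairs $(u,v)$. Among these, the pairs with $\gamma v>u$ satisfy (\ref{eq:restr}) for small $\eta$, as does $(0,0)$.

It remains to consider $u\ge1$ and $v\le u/\gamma$. We claim that
\begin{equation}\label{eq:count}
v+R<(J-\gamma)u.
\end{equation}
For $u\ge2$, inequality (\ref{eq:margin}) gives $(J-\gamma-1/\gamma)u>2R-1\ge R$, which implies (\ref{eq:count}). For $u=1$, we need $v<D-\gamma$. If $\gamma>1$, then $v=0$ and $\gamma<D$. If $\gamma<1$, then $v\le1/\gamma<D$, so $v\le D-1<D-\gamma$. If $\gamma=1$, then $v\le1$ and $D\ge3$. This proves the claim.

The restriction of the slices of $Z$ to $\cK_0^\perp$ is Gaussian. By (\ref{eq:count}), Lemma~\ref{lem:ball} applies to it with dimensions $(u,v+R)$. It gives $\cut_Z(\cU,\cV\oplus\cK)\ge c$, so (\ref{eq:restr}) holds for large $\kappa$.
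\end{proof}

\subsection{Consequences of regularity}

The following three lemmas are deterministic level-set arguments in the style of Cheeger's inequality. The link between expansion and operator scaling is developed by Kwok, Lau, and Ramachandran (2021) and Franks et al.\ (2021).

\begin{lemma}\label{lem:coer}
If $Z$ is $r$-regular and $r\le(N+T)/2$, then
\[
Q_Z(P,S)\ge\eta\|h-\bar h\|_1-C_\kappa N-2(J+1)|h|_{r-1}.
\]
In particular, $Q_Z$ has a minimizer if $Z$ is regular.
\end{lemma}

\begin{proof}
Let $h'=(p',q)$ be the heights of $(P/\kappa,S)$, and take level spaces with respect to $h'$. Since $e^{p_a-q_b}\ge\kappa(p_a'-q_b)_+$ and $\rho T=N$,
\[
Q_Z(P,S)\ge\int\{\kappa\cut_Z(\cU_t,\cV_t)+\rho v(t)-u(t)\}\,dt-N\log\kappa.
\]
The integrand is at least $\eta m(t)-(J+1)\min\{m(t),r-1\}$. Moreover, $\int m(t)\,dt=\|h'-\bar h'\|_1$ and $\int\min\{m(t),r-1\}\,dt\le2|h'|_{r-1}$. Replacing $h'$ by $h$ costs at most $C_\kappa N$.
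\end{proof}

In the next lemma, $\rho$ need not be the aspect ratio of $Z$.

\begin{lemma}\label{lem:grow}
Let $\Omega=P^{1/2}ZS^{-1/2}$. Suppose that $\rho v-u+\kappa\cut_Z(\cU,\cV)\ge\eta(u+v)$ whenever $r\le u+v\le n_0$. Suppose also that, for all subspaces,
\[
\|Z\Pi_\cV\|_\Fr^2\le\kappa(v+r),\qquad\|\Pi_\cU\Omega\|_\Fr^2\le u+b\sqrt u,\qquad\|\Omega\Pi_\cV\|_\Fr^2\ge\rho v-b\sqrt v.
\]
Put $\ell=\log(24\kappa/\eta)$. If $u(t)\ge\max(r,64b^2/\eta^2)$ and at most $n_0$ heights exceed $t-\ell$, then $u(t-2\ell)\ge(1+\eta/2)\,u(t)$.
\end{lemma}

\begin{proof}
Let $\cU=\cU_t$, $\cV=\cV_{t-\ell}$, $n=u+v$, and $u'=u(t-2\ell)$. We have $\cut_Z(\cU,\cV)\le e^{-\ell}\|\Pi_\cU\Omega\|_\Fr^2\le2e^{-\ell}n$. Hence $\rho v\ge u+\eta n-2\kappa e^{-\ell}n$. Splitting the rows of $\Omega\Pi_\cV$ at height $t-2\ell$ gives
\[
\rho v-b\sqrt v\le u'+b\sqrt{u'}+e^{-\ell}\|Z\Pi_\cV\|_\Fr^2\le(1+\eta/8)u'+\kappa e^{-\ell}n.
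\]
Since $b\sqrt v\le\eta n/8$ and $3\kappa e^{-\ell}=\eta/8$, we obtain $(1+\eta/8)u'\ge(1+3\eta/4)u$.
\end{proof}

Put $\partial_W(\cU,\cV)=\|\Pi_\cU W\Pi_{\cV^\perp}\|_\Fr^2+\|\Pi_{\cU^\perp}W\Pi_\cV\|_\Fr^2$.

\begin{lemma}\label{lem:iso}
Let $Z$ be regular, and let $W=P^{1/2}ZS^{-1/2}$ be balanced. If at most $d$ heights lie outside $[-L_0,L_0]$, then for all subspaces
\[
(1+\kappa e^{2L_0})\,\partial_W(\cU,\cV)\ge\eta m-(J+1)d.
\]
\end{lemma}

\begin{proof}
Intersect $\cU$ and $\cV^\perp$ with the spans of the eigenvectors whose heights lie in $[-L_0,L_0]$. Then map them by $P^{1/2}$ and $S^{-1/2}$, respectively. This changes $u$ and $v$ by at most $d$ in total, and the new pair has $\cut_Z\le e^{2L_0}\cut_W(\cU,\cV)$. By balance,
\begin{equation}\label{eq:flow}
\|\Pi_\cU W\Pi_{\cV^\perp}\|_\Fr^2-\|\Pi_{\cU^\perp}W\Pi_\cV\|_\Fr^2=u-\rho v,
\end{equation}
so $\rho v-u\le\partial_W(\cU,\cV)$. Apply (\ref{eq:reg}) to the new pair.
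\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the adjusted configuration, each sub-panel satisfies our assumptions with $1<\gamma^*<2$. It is therefore enough to prove (i) and (iv) for a run of the algorithm with $(\gamma,D)\ne(1,2)$.

\emph{Step 1: Reduction to balanced noise.} The tensor $Z=N^{-1/2}\Sigma_1^{-1/2}U\Sigma_2^{-1/2}$ is Gaussian. For $X'\in\cX_R$, put $\Delta=N^{-1/2}\Sigma_1^{-1/2}(X-X')\Sigma_2^{-1/2}$. The slices of $\Delta$ vanish on $\cK^\perp$ for some $\cK$ as in Lemma~\ref{lem:restr}, where $\cK_0$ is the column space of $\Sigma_2^{-1/2}F$. The same holds after transposition. We work on the event where $\|Z\|_\op\lesssim1$, Lemma~\ref{lem:restr} holds for $Z$ and $Z^\top$, and the conclusion of Theorem~\ref{thm:noise} below holds.

Let $\cV'$ be the projection of a subspace $\cV$ on $\cK^\perp$. Then $\cut_{Z+\Delta}(\cU,\cV)\ge\cut_Z(\cU,\cV'\oplus\cK)$ and $\dim\cV'\le v$. Since $\eta\le\rho$, inequality (\ref{eq:restr}) gives (\ref{eq:reg}) for $Z+\Delta$ when $u+v\le(N+T)/2$. Transposition covers the remaining pairs. Thus $Z+\Delta$ is regular, uniformly in $X'$, and Lemma~\ref{lem:coer} gives
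\begin{equation}\label{eq:lowQ}
\inf_{X',P,S}Q_{Z+\Delta}(P,S)\ge-CN.
\end{equation}

By Theorem~\ref{thm:noise}, there is a pair $(P_*,S_*)$ with bounded heights such that $W=P_*^{1/2}ZS_*^{-1/2}$ is balanced. We change coordinates by these matrices, and we keep the symbols $\Delta$ and $\cK$. Then $\|W\|_\op\lesssim1$, and (\ref{eq:restr}) holds for $W$ with a larger $\kappa$. By Lemma~\ref{lem:iso} with $d=0$,
\begin{equation}\label{eq:cheeger}
\partial_W(\cU,\cV)\ge cm\qquad\text{for all subspaces}.
\end{equation}

A change of coordinates shifts $Q$ by a constant and maps moves to moves. Let $(X',P,S)$ be any stopping point, expressed in the new coordinates and scaled so that $\bar h=0$. To prove (i), we must show that its heights are bounded.

Put $\Omega=P^{1/2}(W+\Delta)S^{-1/2}$. If $\mu$ is a marginal of $\Omega$, the corresponding move (M1) lowers $Q$ by $\tr(\mu-I)-\log\det\mu$, or by $\rho$ times this amount. Hence $\|\mu-I\|_\Fr^2\lesssim1/N$. In particular, $\|\Omega\|_\op\lesssim1$ and $\mu-I$ has bounded nuclear norm. So $\Omega$ satisfies (\ref{eq:flow}) up to an error $O(1)$.

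We will use the following fact. If two tensors have bounded operator norms and their difference has slices of rank at most $2R$, then the difference has bounded Frobenius norm, and their squared Frobenius norms differ by $O(1)$.

\emph{Step 2: All but $O(1)$ heights lie in $[-1,1]$.} Fix $t$, and put $s_{ab}=|p_a-q_b|$. Let $\mathcal D$ be the block $\{p_a>t\ge q_b\}$, and let $\mathcal A$ be the block $\{p_a\le t<q_b\}$.

On $\mathcal D$, the entries of $W+\Delta$ are those of $\Omega$ multiplied by $e^{-(p_a-t)/2}e^{-(t-q_b)/2}$. This is multiplication by contractions on both sides, so this block of $W+\Delta$ has bounded operator norm. Likewise, the block $\mathcal A$ of $P^{1/2}WS^{-1/2}$ has bounded operator norm. By the fact above,
\[
\sum_{\mathcal D}W_{ab}^2=\sum_{\mathcal D}\Omega_{ab}^2e^{-s_{ab}}+O(1),\qquad
\sum_{\mathcal A}\Omega_{ab}^2=\sum_{\mathcal A}W_{ab}^2e^{-s_{ab}}+O(1),\qquad
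\sum_{\mathcal D}\Delta_{ab}^2\lesssim1.
\]
Subtracting (\ref{eq:flow}) for $W$ from (\ref{eq:flow}) for $\Omega$, we get
\[
\sum_{\mathcal D}\Omega_{ab}^2(1-e^{-s_{ab}})+\sum_{\mathcal A}W_{ab}^2(1-e^{-s_{ab}})\lesssim1.
\]
On $\mathcal D$, we have $W_{ab}^2\le2\Omega_{ab}^2+2\Delta_{ab}^2$. Therefore, uniformly in $t$,
\begin{equation}\label{eq:flux}
\sum_{\mathcal D\cup\mathcal A}W_{ab}^2\min(s_{ab},1)\lesssim1.
\end{equation}

Let $f=\min(h_+,1)\in\R^{N+T}$, with entries $f_a$ and $f_b$ corresponding to $p_a$ and $q_b$. Integrating (\ref{eq:flux}) over $t\in[0,1]$ gives $\sum W_{ab}^2(f_a-f_b)^2\lesssim1$. By (\ref{eq:cheeger}), the Cauchy--Schwarz inequality, and balance,
\[
\|f\|_2^2=\int_0^12t\,m(t)\,dt\lesssim\int_0^12t\,\partial_W(\cU_t,\cV_t)\,dt=\sum W_{ab}^2|f_a^2-f_b^2|\lesssim\|f\|_2.
\]
Thus $O(1)$ heights exceed $1$. By transposition, $O(1)$ heights lie below $-1$.

\emph{Step 3: $P\preceq CI$ and $S\succeq cI$.} Let the columns of $B$ be an orthonormal basis of $\cK^\perp$, and put $S'=B^\top SB$. Since $\Delta B=0$,
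\[
P^{1/2}(WB)S'^{-1/2}=\Omega\,S^{1/2}BS'^{-1/2},
\]
and the matrix multiplying $\Omega$ has orthonormal columns. By (\ref{eq:restr}), Lemma~\ref{lem:grow} applies to $WB$ and $(P,S')$ with $r=1$, $n_0=(N+T)/2$, and $b\lesssim N^{-1/2}$. By interlacing, at most $n_0$ heights of $(P,S')$ are positive. So $u(1+2i\ell)\ge1$ implies $u(1)\ge(1+\eta/2)^i$. By Step 2, $i$ is bounded, and hence $P\preceq CI$. Transposition gives $S\succeq cI$.

\emph{Step 4: $P\succeq cI$ and $S\preceq CI$.} By Step 3, the tensor $\Omega_0=P^{1/2}WS^{-1/2}$ has bounded operator norm. Hence $\|\Omega_0\|_\Fr^2\le\|\Omega\|_\Fr^2+C$. Let $x$ be a unit eigenvector of $P$ with eigenvalue $\lambda\le1$. Then $\|x^\top\Omega_0\|_\Fr^2\lesssim\lambda$.

Consider move (M2) with this $x$, with the true $X$ as the new mean, and with the largest admissible $\beta\le1/\lambda$. It changes $Q$ by
\[
\|\Omega_0\|_\Fr^2+\beta\|x^\top\Omega_0\|_\Fr^2-\|\Omega\|_\Fr^2-\log(1+\beta)\le C-\log(1+\beta).
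\]
At a stopping point, this forces $\beta\lesssim1$, and hence $\lambda\ge c$. The same argument applies to $S^{-1}$. This proves (i).

\emph{Step 5: Proof of (ii) and (iii).} The estimators do not depend on $a_1,a_2$, except through the scale of $\hat\Lambda$ and $\hat F$. So take $a_1=a_2=1$. Write $\tilde Y=\tilde X+\tilde U$. By (i), $\|\tilde U\|_\op\lesssim\sqrt N$. Since $\tilde X_{(m)}$ has rank at most $R$ for $m=1,2$,
\[
\|(I-\Pi_m)\tilde X_{(m)}\|_\op\le2\|\tilde U_{(m)}\|_\op\lesssim\sqrt N.
\]
Also, $\|\Pi_1\tilde U\Pi_2\|_\op\lesssim\sqrt N$. All these matrices have bounded rank, so
\begin{equation}\label{eq:tpca}
\|\Pi_1\tilde Y\Pi_2-\tilde X\|_\Fr\lesssim\sqrt N.
\end{equation}
Together with (i), this gives (ii). The bound on $(I-\Pi_m)\tilde X_{(m)}$ also holds with $R_m$ singular vectors in place of $R$. The smallest nonzero singular value of $\tilde X_{(m)}$ is at least $c\delta$. This gives (iii), because a well-conditioned map changes sines of angles by bounded factors.

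\emph{Step 6: Proof of (iv).} The initial value of $Q$ is $N+N\log(\|Y\|_\Fr^2/N)$, where $\|Y\|_\Fr^2\lesssim\|\Sigma_1\|_\op\|\Sigma_2\|_\op(N^2+\|X\|_\Sigma^2)$. By (\ref{eq:lowQ}), all values are at least $\log\det(N\Sigma_1)+\rho\log\det\Sigma_2-CN$. This bounds the number of moves. It also shows that the sums in (M1) are nonsingular, since otherwise $Q$ would be unbounded below.

For (M2), fix $\beta$ and put $Y'=P^{1/2}YS^{-1/2}$. We seek a unit vector $x$ and matrices $\Lambda,F,G_j$ for which
\[
\sum_j\|Y_j'-\Lambda G_jF^\top\|_\Fr^2+\beta\sum_j\|x^\top(Y_j'-\Lambda G_jF^\top)\|_2^2
\]
is at most a given number. This expression is a polynomial of bounded degree in the entries of $G_j$, $\Lambda^\top\Lambda$, $F^\top F$, $\Lambda^\top Y_j'F$, $x^\top\Lambda$, $x^\top Y_j'F$, and $x^\top Y_j'Y_j'^\top x$. These are $O(JR^2)$ polynomials of degree at most two. With a slack variable, we can write the inequality and the constraint $x^\top x=1$ as one equation, by summing squares.

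Grigoriev and Pasechnik (2005) show that if $\mathsf q:\R^n\to\R^k$ is quadratic and $\mathsf p$ has degree $d$, then a point in every connected component of $\{\mathsf p\circ\mathsf q=0\}$ can be found in $(dn)^{O(k)}$ arithmetic operations. The points are given through roots of univariate polynomials. Here $d$ and $k$ are bounded and $n\lesssim N$. The move for $S$ is handled in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The statistic is scale invariant, so take $a_1=a_2=1$. By Theorem~\ref{thm:main}(i), the singular values of $\tilde X_{(m)}$ are within constant factors of $\sigma_{m,r}$. By the same result and chi-square concentration, $\|\tilde U\|_\Fr^2\asymp NT$. By (\ref{eq:tpca}), the denominator of $\mathcal S_{m,k}$ is of order $\sqrt{NT}$. Weyl's inequality and (\ref{eq:tpca}) bound the numerator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
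We use the second moment method. By transposing and whitening mode 3, we may assume that $\gamma\ge1$ and $\Sigma_3=I$. Replacing $R$ by $\min(R,J)$, we may assume that $R\le J$. Put $n=(J-R)T$, so that $n\le(1-c)N$. Write $Y_{(1)}=[Y',Y'']$, where $Y'$ contains the first $R$ slices.

Let $\theta\ge2$, and let $a$ be uniform on the unit sphere of $\R^N$. Take $\Sigma_1=I-(1-\theta^{-2})aa^\top$ and $\Sigma_2=I$. Let $X_j=af_j^\top$ for $j\le R$ and $X_j=0$ otherwise, where the $f_j$ are independent $N(0,(1-\theta^{-2})I_T)$ vectors. Then $X\in\cX_R$, and $\delta\ge\theta$ with probability tending to one, uniformly in $\theta$.

Let $\mathbb P_\theta$ be the resulting law of $Y$, and let $\mathbb P_0$ be the standard Gaussian law. Given $a$, the matrix $Y'$ is standard Gaussian. It is independent of $Y''$, whose $n$ columns are i.i.d.\ $N(0,\Sigma_1)$. For an independent copy $a'$, the density of $t=a^\top a'$ is proportional to $(1-t^2)^{(N-3)/2}$. Gaussian integration gives
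\[
\E_0\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2=\E\{1-(1-\theta^{-2})^2t^2\}^{-n/2}\le\frac{\mathrm B\big(\tfrac12,\tfrac{N-1-n}2\big)}{\mathrm B\big(\tfrac12,\tfrac{N-1}2\big)}\le C,
\]
where $\mathrm B$ is the beta function. Hence, for every function $\phi(Y)$,
\begin{equation}\label{eq:contig}
\E_\theta\phi\le C(\E_0\phi^2)^{1/2},\qquad\text{uniformly in }\theta.
\end{equation}
Taking $\theta=\max(\theta_N,2)$ proves (i).

For (ii), let $\pi$ be the supremum in the statement, with a small $c\le1$. Let $\Pi$ project on the kernel of $Y''^\top$, which has dimension $N-n$. Let $\hat X'$ contain the first $R$ slices of $\hat X$, and let $\mathcal E=\{\Pi\hat X'=\Pi Y'\}$. Under $\mathbb P_0$, we have $X=0$ and $\|\Pi Y'\|_\Fr^2\sim\chi^2_{(N-n)RT}$. So $\mathbb P_0(\mathcal E)\le\pi+o(1)$.

Now fix $N$ and let $\theta\to\infty$. Since $\|Y-X\|_\Sigma^2\sim\chi^2_{NTJ}$, the event $\|\hat X-X\|_\Sigma^2<cNT$ implies
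\begin{equation}\label{eq:acc}
\|a^\top(\hat X'-Y')\|_2\le\theta^{-1/2},
\end{equation}
except with vanishing probability. Given $Y$, the density of $a$ is proportional to $\exp\{-(\theta^2-1)\|a^\top Y''\|_2^2/2\}$. This law converges weakly to the uniform law on the unit sphere of the kernel. Thus, for each $Y\notin\mathcal E$, the conditional probability of (\ref{eq:acc}) tends to zero. By (\ref{eq:contig}) and dominated convergence,
\[
1-\pi\le C\,\mathbb P_0(\mathcal E)^{1/2}\le C\{\pi+o(1)\}^{1/2}.
\]
Hence $\pi\ge c$.
\end{proof}

\section{The Likelihood without Factors}

It remains to prove the result on pure noise that was used in Step 1 above.

\begin{theorem}\label{thm:noise}
Let $Z$ be Gaussian with $N/T\to\gamma$ and $\gamma+1/\gamma<J$. With probability at least $1-Ce^{-cN}$, the function $Q_Z$ has a minimizer whose heights all lie in $[-C,C]$.
\end{theorem}

Write $Z[S]=\sum_jZ_jS^{-1}Z_j^\top$. For given $S$, the optimal $P$ is $Z[S]^{-1}$, and
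\[
\bar Q_Z(S):=\min_PQ_Z(P,S)=N+\log\det Z[S]+\rho\log\det S.
\]
Let $\mathcal G$ be the set of regular tensors for which the singular values of $Z_{(1)}$ and $Z_{(2)}$ lie in $[c,C]$. By Lemma~\ref{lem:reg} and the standard bounds for rectangular Gaussian matrices, $\Pr(Z\in\mathcal G)\ge1-Ce^{-cN}$.

We scale minimizers so that $\bar h=0$. For $Z\in\mathcal G$, we have $Q_Z(I,I)\lesssim N$. By Lemma~\ref{lem:coer}, minimizers exist and satisfy
\begin{equation}\label{eq:l1}
\|h\|_1\lesssim N.
\end{equation}
The first-order conditions $P^{-1}=Z[S]$ and $\rho S=\sum_jZ_j^\top PZ_j$ give
\begin{equation}\label{eq:sides}
\min_ap_a\ge\min_bq_b-C,\qquad\max_bq_b\le\max_ap_a+C.
\end{equation}
Lemma~\ref{lem:grow} with $r=1$ and $b=0$ gives $\max_ap_a\lesssim\log N$. By transposition and (\ref{eq:sides}), $\|h\|_\infty\lesssim\log N$. Our task is to remove this logarithm.

The next lemma shows that many fitted covariances have a common upper bound of moderate size.

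\begin{lemma}\label{lem:barrier}
Let $Z^{(1)},\dots,Z^{(k)}\in\mathcal G$ differ only in the first row of their mode-1 matricizations. Suppose that they have minimizers $(P_i,S_i)$ with heights in $[-4L,4L]$, where $L\ge1$. If $k\le N/L$ is a power of two, there is a matrix $M$ such that $M\succeq S_i$ for all $i$, and the log-eigenvalues of $M$ have $\ell_1$ norm at most $CN$.
\end{lemma}

\begin{proof}
Put $\bar Q_i=\bar Q_{Z^{(i)}}$ and $\mathrm{ex}(S)=\bar Q_1(S)-\bar Q_1(S_1)\ge0$. The determinant of $Z^{(i)}[S]$ is the Gram determinant of the common rows times the squared distance of the first row from their span, both in the metric $I_J\otimes S^{-1}$. In the Euclidean metric, this distance is of order one. Thus $|\bar Q_i-\bar Q_1|\lesssim L$ at both $S_i$ and $S_1$. Since $S_i$ minimizes $\bar Q_i$, we get $\mathrm{ex}(S_i)\lesssim L$.

\emph{A maximum of two matrices.} Write $S=A\,\mathrm{diag}(e^{q})A^\top$ and $S'=A\,\mathrm{diag}(e^{q'})A^\top$ for some invertible $A$. Define $S\vee S'$ and $S\wedge S'$ by taking coordinatewise maxima and minima of $q$ and $q'$. Then $S\vee S'\succeq S,S'$. Do the same for a pair $P,P'$.

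In these bases, $Q$ is an affine function plus a nonnegative combination of the terms $e^{p_a-q_b}$. A convex function of a difference is submodular; see Topkis (1978). Hence
\[
Q(P\vee P',S\vee S')+Q(P\wedge P',S\wedge S')\le Q(P,S)+Q(P',S').
\]
The second term is at least $\min Q$, so
\begin{equation}\label{eq:subadd}
\mathrm{ex}(S\vee S')\le\mathrm{ex}(S)+\mathrm{ex}(S').
\end{equation}

\emph{Near-minimizers are nearly proportional to $S_1$ in most directions.} Let $\nu(S)$ be the logarithm of the $\lceil T/2\rceil$-th largest eigenvalue of $S_1^{-1}S$. We claim that if $\mathrm{ex}(S)\le xN$ with $x\lesssim1$, then
\begin{equation}\label{eq:conc}
\Big|\log\frac{y^\top Sy}{y^\top S_1y}-\nu(S)\Big|\le\epsilon:=C\sqrt x\quad\text{on a subspace of codimension at most }T/10.
\end{equation}
Let $W=P_1^{1/2}Z^{(1)}S_1^{-1/2}$, and let $P$ be optimal for $S$. Take heights and level spaces for the pair $(P_1^{-1/2}PP_1^{-1/2},\,S_1^{-1/2}SS_1^{-1/2})$. Since $W$ is balanced,
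\[
\mathrm{ex}(S)=\sum W_{ab}^2\,\psi(p_a-q_b),\qquad\psi(s)=e^s-1-s.
\]
Using $|s|\lesssim\psi(s)^{1/2}+\psi(s)$ and $\sum W_{ab}^2=N$, we obtain
\[
\int\partial_W(\cU_t,\cV_t)\,dt=\sum W_{ab}^2|p_a-q_b|\lesssim N\sqrt x.
\]
By (\ref{eq:l1}) and Lemma~\ref{lem:iso} with a large constant $L_0$, the integrand is at least $cN$ whenever $m(t)\ge T/20$. The values of $t$ with this property therefore form an interval of length at most $C\sqrt x$. Its closure contains all but at most $T/10$ of the heights. This proves (\ref{eq:conc}).

Now let $S$ and $S'$ both satisfy (\ref{eq:conc}), with $\nu(S)\ge\nu(S')$. Then $S'\preceq e^{2\epsilon}S$ on a subspace of codimension at most $T/5$. So at most $T/5$ eigenvalues of $S^{-1}S'$ exceed $e^{2\epsilon}$. It follows that $S\vee S'\preceq e^{2\epsilon}S$ on a subspace of codimension at most $T/5$. Hence $S\vee S'\preceq e^{\nu(S)+3\epsilon}S_1$ on a subspace of codimension at most $3T/10$. Therefore,
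\begin{equation}\label{eq:drift}
\nu(S\vee S')\le\max\{\nu(S),\nu(S')\}+3\epsilon.
\end{equation}

\emph{Construction of $M$.} Merge $S_1,\dots,S_k$ in pairs with $\vee$, along a balanced binary tree. By (\ref{eq:subadd}), the matrices at level $d$ have $\mathrm{ex}\lesssim2^dL$. By (\ref{eq:l1}), $|\nu(S_i)|\lesssim1$. The root $M$ dominates every $S_i$, and (\ref{eq:drift}) gives
\[
0\le\nu(M)\lesssim1+\sum_{2^d\le k}\sqrt{2^dL/N}\lesssim1.
\]
By (\ref{eq:conc}) for $M$ and (\ref{eq:l1}) for $S_1$, at least half of the eigenvalues of $M$ lie in $[c,C]$. Since $\bar Q_1(M)\lesssim N$, Lemma~\ref{lem:coer} shows that its log-eigenvalues are within $\ell_1$ distance $CN$ of a constant. That constant must then be bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Step 1: Reduction to one direction.} Let $L_*$ be a large constant, and let $L_*\le L\lesssim\log N$. Let $\mathcal B_L(x)$ be the event that $Z\in\mathcal G$, that $Q_Z$ has a minimizer $(P,S)$ with $\|h\|_\infty\le4L$, and that some unit vector $y$ satisfies
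\[
y^\top Z[S]y\le e^{-L},\qquad|y^\top x|\ge1/2.
\]
If $2L\le\|h\|_\infty\le4L$, then by (\ref{eq:sides}) either $\max_ap_a\ge L$ or $\min_bq_b\le-L$. The second case is the transpose of the first. In the first case, $\mathcal B_L(x)$ holds for some $x$ in a $1$-net of the unit sphere, which has at most $3^N$ points. By rotation invariance and a union bound over dyadic $L$, it suffices to show that $\Pr(\mathcal B_L(e_1))\le e^{-4N}$. Suppose that this fails.

\emph{Step 2: An enlarged panel.} Let $k$ be the power of two in $(N/(2L),N/L]$. Keep the last $N-1$ rows of $Z_{(1)}$, and draw the first row $k$ times independently. This gives tensors $Z^{(1)},\dots,Z^{(k)}$. By Jensen's inequality, all of them lie in $\mathcal B_L(e_1)$ with probability at least $e^{-4Nk}$.

Let $Z^+$ be the Gaussian tensor made of all $N_+=N-1+k$ rows. Its aspect ratio $\rho_+=N_+/T$ is as close to $\gamma$ as we wish when $L_*$ is large. Put
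\[
r=\lceil\varepsilon k\rceil,\qquad b=\{2(J+1)^2+3\}\sqrt r.
\]
Choose $\varepsilon=\varepsilon(J,\eta)$ so that $\max(r,64b^2/\eta^2)\le k/2$. This choice is not circular, because $\eta$ in Lemma~\ref{lem:reg} does not depend on $K$. That lemma, with $K=6/\varepsilon$, shows that $Z^+$ is $r$-regular except with probability $e^{-6Nk}$. None of the constants depends on $L$.

By the Bartlett decomposition, $\det Z^+[I]$ is at least $c^N$ times a product of $N_+$ independent variables $\chi^2_n/N$, each with $n\ge cN$. Thus $\E(\det Z^+[I])^{-s}\le C^{sN}$ for $s=cN/4$. By Markov's inequality, $\log\det Z^+[I]\ge-CN$ except with probability $e^{-cN^2}$.

For large $L_*$, the two exceptional probabilities sum to less than $e^{-4Nk}$. We can therefore fix a realization with all these properties. Let $(P_i,S_i)$ and $y_i$ be given by $\mathcal B_L(e_1)$. The common rows have bounded operator norm and the new rows have bounded length. So $\|Z^+\Pi_\cV\|_\Fr^2\lesssim v+k\lesssim v+r$. In particular, $\tr Z^+[I]\lesssim N$. Together with the determinant bound, this shows that the log-eigenvalues of $Z^+[I]$ have $\ell_1$ norm at most $CN$.

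We use the Gel'fand--Naimark theorem; see Bhatia (1997, Theorem III.4.5). It implies that passing from $A$ to $BAB^\top$ changes the ordered log-eigenvalues by a vector majorized by the log-eigenvalues of $BB^\top$. Now $Z^+[S]$ is obtained from a compression of $I_J\otimes S^{-1}$ by such a congruence, with $B=Z^+[I]^{1/2}$. By interlacing, the heights $(p,q)$ of $(Z^+[S]^{-1},S)$ satisfy
\begin{equation}\label{eq:pq}
|p|_r\le J|q|_r+CN,\qquad\|p\|_1\le J\|q\|_1+CN.
\end{equation}

\emph{Step 3: A nearly balanced common upper bound.} Let $\mathcal C=\{S:S\succeq S_i\text{ for all }i\}$, and put
\[
\Phi(S)=\rho^{-1}\sum_jZ_j^{+\top}\,Z^+[S]^{-1}Z_j^+.
\]
The inverse of a positive definite matrix dominates the inverse of any principal submatrix, padded with zeros. For $S\in\mathcal C$, we also have $Z^{(i)}[S]^{-1}\succeq Z^{(i)}[S_i]^{-1}=P_i$. Hence
\[
\Phi(S)\succeq\rho^{-1}\sum_jZ_j^{(i)\top}P_iZ_j^{(i)}=S_i.
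\]
So $\Phi$ maps the closed convex set $\mathcal C$ into itself. On this set, consider
\[
H(S)=\log\det Z^+[S]+\rho\log\det S+2(J+1)^2|q|_r+2\sqrt{r/T}\,\|q\|_1.
\]
For large $L_*$, we have $0\le\rho_+-\rho\le k/T\le\sqrt{r/T}$. Lemma~\ref{lem:coer} for $Z^+$ and (\ref{eq:pq}) then give
\[
H(S)\ge\eta\|h-\bar h\|_1+\sqrt{r/T}\,\|q\|_1-CN.
\]
By Lemma~\ref{lem:barrier} and (\ref{eq:pq}), some $M\in\mathcal C$ has $H(M)\lesssim N$. Thus $H$ has a minimizer $S$ on $\mathcal C$, and its heights satisfy $\|h-\bar h\|_1\lesssim N$ and $\|q\|_1\lesssim N\sqrt{T/r}$. Therefore,
\begin{equation}\label{eq:median}
|\bar h|\lesssim\sqrt{T/r}\lesssim\sqrt L.
\end{equation}

Put $P=Z^+[S]^{-1}$, $\Omega=P^{1/2}Z^+S^{-1/2}$, and $E=\rho^{-1}\sum_j\Omega_j^\top\Omega_j-I$. For $0\le t\le1$,
\[
S^{1/2}(I+tE)S^{1/2}=(1-t)S+t\Phi(S)\in\mathcal C.
\]
Along this path, the first two terms of $H$ have derivative $-\rho\|E\|_\Fr^2$ at $t=0$. By the Gel'fand--Naimark theorem, the ordered vector $q$ moves by at most $t\|E\|_\Fr+o(t)$ in $\ell_2$. The last two terms of $H$ are $\{2(J+1)^2+2\}\sqrt r$-Lipschitz in $q$ for this norm. Since $S$ is a minimizer,
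\[
\rho\|E\|_\Fr\le\{2(J+1)^2+2\}\sqrt r.
\]
Also, $(\rho_+-\rho)v\le\sqrt{rv}$. Hence, for all subspaces,
\[
\|\Pi_\cU\Omega\|_\Fr^2=u,\qquad\|\Omega\Pi_\cV\|_\Fr^2\ge\rho_+v-b\sqrt v.
\]
So Lemma~\ref{lem:grow} applies to $Z^+$ and $(P,S)$, with $n_0=(N_++T)/2$.

\emph{Step 4: The contradiction.} Embed each $y_i$ in $\R^{N_+}$ by placing its first coordinate on the $i$-th new row. Since $S\succeq S_i$, we have $y_i^\top Z^+[S]y_i\le e^{-L}$. The Gram matrix of the embedded vectors dominates $I_k/4$. So the compression of $Z^+[S]$ to their span has trace at most $4ke^{-L}$. At least $k/2$ eigenvalues of $Z^+[S]$ are therefore at most $8e^{-L}$, and $u(L-3)\ge k/2$.

Apply Lemma~\ref{lem:grow} repeatedly, from level $L-3$ down to the median. By (\ref{eq:median}), this can be done at least $cL$ times when $L_*$ is large. We obtain
\[
2N\ge N_+\ge\frac k2(1+\eta/2)^{cL}\ge\frac N{4L}(1+\eta/2)^{cL}.
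\]
This is false for all $L\ge L_*$ if $L_*$ is large enough.
\end{proof}

\end{document}
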